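# High-Accuracy Convergence of Riemannian Diffusion Models via Trivialized Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

A Euclidean diffusion model can be sampled with a number of score queries that is nearly linear in the dimension $d$ and polylogarithmic in the inverse accuracy. On curved spaces, the known bounds are polynomial in the inverse accuracy and in the inverse early stopping time $1/\delta$. This article closes that gap. On every closed manifold of nonnegative Ricci curvature, and for arbitrary data, $d\log(1/\delta)$ queries suffice up to logarithmic factors, and the total variation error is proportional to the $L^2$ error of the score. A negative Ricci lower bound costs one additive term.

The sampler is based on momentum trivialization, which makes the velocity of a random curve independent of its position. On compact Lie groups, spheres, Stiefel manifolds and Grassmannians, it needs no heat kernel oracle, logarithm map or parallel transport. On other manifolds the curves are built from the heat kernel. A lower bound shows that $d\log(1/\delta)$ queries are necessary at constant score error.

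## 1 Introduction

A diffusion model learns the scores of progressively noised data and generates samples by undoing the noise. Each score query is an evaluation of a neural network, so the number of queries is the standard measure of cost. In Euclidean space, $d\,\mathrm{polylog}(d/\varepsilon)$ queries give accuracy $\varepsilon$, with no smoothness assumption on the data and only $L^2$ accuracy of the score [5].

Many data sets instead live on manifolds. Molecular conformations are described by points of a torus [13], and protein backbones involve products of rotation groups [21]. Riemannian diffusion models [7, 12] treat such data by using Brownian motion as the noise. Their analysis is harder because the transition kernel is not Gaussian and scores at different points lie in different tangent spaces. The best available guarantee [19] uses a number of steps polynomial in $d$, in curvature bounds, in $1/\varepsilon$ and in $1/\delta$. It leaves open whether the Euclidean query complexity can be attained on a curved space.

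We answer this question using an idea from optimization. Kong and Tao [15] analyze momentum optimizers on compact Lie groups by storing the momentum in the Lie algebra, with an inner product for which the adjoint action is isometric. Euclidean estimates then apply to the momentum, although the position moves on a curved space.

The same device has a probabilistic consequence. If a random group-valued curve moves a uniformly distributed point, its trivialized momentum is independent of the current position. The momentum also stays sub-Gaussian when many exponentials are composed. These two facts suffice to reverse the noise by rejection sampling. The contributions are the following:

- Construct a sampler on compact Lie groups and their normal homogeneous spaces whose query complexity is nearly linear in $d$, polylogarithmic in $1/\varepsilon$ and $1/\delta$, and free of curvature (Sec. 4).
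- Extend the query bound to every closed manifold, using only a lower bound on Ricci curvature (Sec. 5).
- Show that the leading factor $d\log(1/\delta)$ is necessary when the score error is a constant (Sec. 6).

### 1.1 Related work

In Euclidean space, polynomial guarantees under $L^2$ score error were given in [6]. The dimension dependence was made nearly linear in [2]. High-accuracy samplers were obtained by Gatmiry, Chen and Salim [10] and by Chen, Chewi, Daskalakis and Rakhlin [5].

The work [5] is the closest to ours in method. It samples each reverse transition by rejection, using clipped random evaluations of a line integral of the score inside a Poisson product. We take this acceptance rule from [5]; Poisson constructions of this kind go back to exact simulation of diffusions [3]. The analysis in [5] relies on the Gaussian form of the noise. What is new here is the construction of suitable curves on a manifold, and an analysis that uses only volume preservation and a conditional bound on their velocity.

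On manifolds, De Bortoli et al. [7] proved a Wasserstein bound for smooth positive data densities and uniformly accurate scores, with an exponentially small step size. Xu et al. [19] removed these assumptions and obtained total variation bounds with a polynomially small step size. They use the Li–Yau estimate and a parametrix expansion. We also use Li–Yau theory, but we need no parametrix. The Riemannian proximal sampler [11] reaches high accuracy in a different setting, where the target potential is given and the sampler is built on Brownian and heat kernel oracles.

Trivialized momentum was used for optimization in [18, 15], for Langevin sampling in [14], and for generative modeling in [22]. The model in [22] has a kinetic forward process. We keep the usual Brownian forward process and introduce momentum only in the sampler, so existing score estimates can be used. Our Lie group construction also uses the classical wrapping description of the heat kernel [8, 9].

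For lower bounds, Xun and Price [20] show that $\widetilde\Omega(\sqrt d)$ queries are needed in Euclidean space even with polynomially accurate scores. Our bound concerns constant score error. Its hard instance is suggested by the collapse onto training points studied in [4].

### 1.2 Main results

Let $M$ be a closed $d$-dimensional manifold with $\mathrm{Ric}\ge-K$, and let $p_t$ be the data distribution after Brownian noise of duration $t$. Given $0<\delta<T$ and $\varepsilon\in(0,1)$, set

$$
\Lambda:=1+\log\frac T\delta+KT,\qquad L:=50\log\frac{ed\Lambda}{\varepsilon},\qquad \rho:=\frac1{1024\,L(d+L)},\qquad \ell(t):=\log t+Kt. \tag{1}
$$

We prove that Alg. 1 makes $O(\Lambda L(d+L))$ score queries in expectation, and that its output $Y$ satisfies

$$
\mathrm{TV}(\mathrm{Law}(Y),p_\delta)\le \mathrm{TV}(p_T,dx)+6\,\varepsilon_{\rm sc}+\varepsilon. \tag{2}
$$

Here $dx$ is the uniform distribution and $\varepsilon_{\rm sc}$ is the time-integrated $L^2$ error of the score estimate $\hat s$. The algorithm uses *flights*, which are random curves whose law does not depend on the data (Def. 4). We write $\mathrm{clip}(w):=\max\{-1,\min\{w,1\}\}$. Table 1 collects the results.

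> **Algorithm 1: Flight sampler**
>
> **Parameter:** $\delta,T,\varepsilon,K$, and the quantities in Eq. (1).
>
> **Initialization:** Draw $U\sim\mathrm{Unif}[0,1]$ and define $t_i$ by $\ell(t_i)=\ell(\delta)+(i-U)\rho$ for $i\ge0$. Let $N$ be the first index with $t_N\ge T$. Draw $x_N\sim dx$.
>
> **For** $i=N-1,\dots,0$, repeat the following until acceptance:
>
> 1. Draw a flight $(\gamma_r)_{r\in[0,1]}$ from $x_{i+1}$ with duration $h_i:=t_{i+1}-t_i$.
> 2. Draw $J\sim\mathrm{Poisson}(2)$ and independent $r_1,\dots,r_J\sim\mathrm{Unif}[0,1]$.
> 3. Accept, and set $x_i:=\gamma_1$, with probability
> $$\prod_{l=1}^J\frac{1+\mathrm{clip}\langle\hat s_{t_i}(\gamma_{r_l}),\dot\gamma_{r_l}\rangle}{2}.$$
>
> **Output:** the endpoint $Y$ of a flight from $x_0$ with duration $\delta-t_0$.

**Remark 1 (What is counted).** On a general manifold we bound only the number of score queries, and the flights use the heat kernel. On normal homogeneous spaces we also bound the remaining work, in exact real arithmetic. Alg. 1 is a different sampler from the one analyzed in [7, 19], and we claim no new rate for that sampler.

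| | Score queries | Geometric operations | Reference |
|---|---|---|---|
| Previous bound | $\mathrm{poly}(d,\text{curvature},T,1/\delta,1/\varepsilon)$ | exponential map | [19] |
| Lie groups, normal homogeneous spaces | $O\big(L(d+L)\log(eT/\delta)\big)$ | group operations | Thm. 11 |
| Closed manifolds, $\mathrm{Ric}\ge-K$ | $O\big(L(d+L)(\log(eT/\delta)+KT)\big)$ | heat kernel | Thm. 14 |
| Lower bound, normal homogeneous spaces | $\Omega\big(\varepsilon_{\rm sc}^2\,d\log(\mathrm{Vol}(M)^{2/d}/\delta)\big)$ | unrestricted | Thm. 15 |

*Table 1: Query bounds for Riemannian diffusion models.*

## 2 Preliminaries and setup

### 2.1 Manifold and forward dynamics

**Assumption 2 (Geometry).** $M$ is a compact connected Riemannian manifold without boundary, of dimension $d$ and diameter $D$, with $\mathrm{Ric}\ge-K$ for some $K\ge0$.

All densities are taken with respect to the normalized volume $dx$. Let $P_t=e^{t\Delta/2}$ be the heat semigroup. Its kernel $k_t(x,y)$ is smooth, positive and symmetric. The **data distribution** $\mu$ is any Borel probability measure on $M$. Brownian motion $X_t$ started from $\mu$ has density and **score**

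$$
p_t:=\int k_t(z,\cdot)\,\mu(dz),\qquad s_t:=\nabla\log p_t .
$$

Since $\mu$ may be singular, the target in total variation is $p_\delta$. We use the convention $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$.

### 2.2 Assumption on the score estimate

A query at $(t,x)$ returns a vector $\hat s_t(x)\in T_xM$.

**Assumption 3 (Score accuracy).** The field $\hat s$ is measurable, and

$$
\int_{\delta/2}^T\mathcal E(t)\,dt\le\varepsilon_{\rm sc}^2,\qquad\text{where }\mathcal E(t):=\int|\hat s_t-s_t|^2p_t\,dx .
$$

### 2.3 Lie groups and homogeneous spaces

Let $\mathsf G$ be a compact connected Lie group of dimension $m$, with Lie algebra $\mathfrak g$. As in [15], we choose an inner product on $\mathfrak g$ that makes every $\mathrm{ad}_\xi$ skew-adjoint, and we put $A:=\max_{|\xi|=1}\|\mathrm{ad}_\xi\|_{\rm op}$. Every $\mathrm{Ad}_g$ is then an isometry, and the metric on $\mathsf G$ is bi-invariant.

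A **normal homogeneous space** is a quotient $M=\mathsf G/\mathsf H$ by a closed subgroup, with the metric that makes $\mathsf G\to M$ a Riemannian submersion. Examples are $\mathsf G$ itself, flat tori, round spheres, Grassmannians, Stiefel manifolds with the canonical metric, and their products. We use three standard facts.

- The sectional curvature is nonnegative by O'Neill's formula, so we may take $K=0$.
- The linear map $\xi\mapsto\xi\cdot z:=\frac{d}{dr}\big|_{r=0}\exp(r\xi)z$ from $\mathfrak g$ to $T_zM$ has norm at most one.
- The fibers are totally geodesic, so Brownian motion on $\mathsf G$ projects to Brownian motion on $M$. Thus, if $g$ is Brownian motion on $\mathsf G$ run for time $h$ from the identity, then $gx\sim k_h(x,\cdot)$.

The **trivialized momentum** of a curve $g_r$ in $\mathsf G$ is $v_r:=\dot g_rg_r^{-1}\in\mathfrak g$. We trivialize on the right because $\mathsf G$ acts on the left. The curve $\gamma_r=g_rx$ then has velocity $v_r\cdot\gamma_r$.

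### 2.4 Flights

Let $\nu_x$ be a probability kernel on absolutely continuous curves $\gamma:[0,1]\to M$ that start at $x$ and are $C^1$ on $(0,1]$. Write $\mathbb V:=\int\nu_x\,dx$ for the law of the curve from a uniform starting point. Brackets, as in $\mathbb V[\cdot]$, denote expectation.

**Definition 4 (Flight).** The kernel $\nu$ is a flight with duration $h$ and error $\eta$ if the following hold.

- **(F1)** The pair $(\gamma_0,\gamma_1)$ is exchangeable under $\mathbb V$. For every $x$, the law of $\gamma_1$ under $\nu_x$ is within $\eta$ of $k_h(x,\cdot)$ in total variation.
- **(F2)** For every $r\in(0,1]$, the point $\gamma_r$ is uniform under $\mathbb V$, and for almost every $z$,
$$
\mathbb V\big[e^{\langle a,\dot\gamma_r\rangle}\,\big|\,\gamma_r=z\big]\le e^{h|a|^2}\qquad\text{for all }a\in T_zM .
$$

Expanding (F2) at $a=0$ gives

$$
\mathbb V\big[\langle a,\dot\gamma_r\rangle^2\,\big|\,\gamma_r=z\big]\le2h|a|^2. \tag{3}
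$$

## 3 Convergence of the sampler given flights

We first analyze Alg. 1 for arbitrary flights. Sec. 4 and 5 construct them, and the proofs are in the appendix. The only information needed about the data is a tail bound on the score.

**Lemma 5 (Tails of the score).** Let $\theta_t:=\frac{t}{128(1+Kt)}$. Under Assumption 2, for every $\mu$ and every $t>0$,

$$
\int e^{\theta_t|s_t|^2}p_t\,dx\le e^d .
$$

Consider one step from time $t+h$ to time $t$, and define

$$
\bar F(\gamma):=\int_0^1\mathrm{clip}\langle s_t(\gamma_r),\dot\gamma_r\rangle\,dr,\qquad
\hat F(\gamma):=\int_0^1\mathrm{clip}\langle\hat s_t(\gamma_r),\dot\gamma_r\rangle\,dr .
$$

By the Poisson generating function, Alg. 1 accepts a given curve with probability

$$
\exp\Big(2\Big(\frac{1+\hat F}2-1\Big)\Big)=e^{\hat F-1}\ge e^{-2}. \tag{4}
$$

The accepted curve therefore has law $\hat Q_x\propto e^{\hat F}\nu_x$. With the exact score it would have law $\bar Q_x\propto e^{\bar F}\nu_x$. Without clipping, the weight would be $p_t(\gamma_1)/p_t(x)$, which is the weight in Bayes' rule for the reverse transition. The next lemma bounds the effects of clipping and of score error. We write $q\bar Q$ for the law of the endpoint when $x\sim q$ and $\gamma\sim\bar Q_x$.

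**Lemma 6 (One reverse step).** Let $L\ge1$, $\eta:=e^{-L}$ and $h\le\frac{\theta_t}{4L(d+L)}$. For every flight with duration $h$ and error $\eta$,

$$
\mathrm{TV}(p_{t+h}\bar Q,\,p_t)\le4\eta,\qquad
\int\mathrm{KL}(\bar Q_x\|\hat Q_x)\,p_{t+h}(x)\,dx\le e^4h\,\mathcal E(t)+165\,\eta .
$$

Moreover, $\mathrm{KL}(\bar Q_x\|\hat Q_x)\le15$ for every $x$.

Summing over the steps gives the convergence rate.

**Theorem 7 (Convergence of the flight sampler).** Suppose Assumptions 2 and 3 hold. Every duration $h$ requested by Alg. 1 satisfies $Kh\le1$. If the flights have error $e^{-L}$, then the output satisfies Eq. (2), and the expected number of score queries is at most $15\Lambda/\rho=O(\Lambda L(d+L))$.

When $K=0$, the horizon $T$ enters only through its logarithm, so the initialization error is cheap to remove.

**Corollary 8.** In Thm. 7, suppose $K=0$ and $\delta\le D^2$, and take $T=8(d+1)D^2\lceil\log(1/\varepsilon)\rceil$. Then

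$$
\mathrm{TV}(\mathrm{Law}(Y),p_\delta)\le2\varepsilon+6\varepsilon_{\rm sc}.
$$

With $\delta=\varepsilon^2D^2/d$, we also have $W_1(\mathrm{Law}(Y),\mu)\le D(3\varepsilon+6\varepsilon_{\rm sc})$, and the expected number of queries is

$$
O\Big(d\log^2\frac{ed}\varepsilon+\log^3\frac{ed}\varepsilon\Big).
$$

**Remark 9 (Why the dimension enters linearly).** For $K=0$, the relevant sizes are $|s_t|\approx\sqrt{d/t}$ and $|\dot\gamma_r|\approx\sqrt{dh}$. Bounding their inner product by Cauchy–Schwarz would force $h\lesssim t/d^2$. Property (F2) shows that the inner product has size only $\sqrt{dh/t}$, which permits $h\approx t/d$. No derivative of the score is needed.

## 4 Convergence on Lie groups and homogeneous spaces

Let $M=\mathsf G/\mathsf H$. For $\xi\in\mathfrak g$, list the nonzero eigenvalues of $\mathrm{ad}_\xi$ in pairs $\pm i\omega$, with multiplicity, and put

$$
j(\xi):=\prod_{\omega>0}\frac{\sin(\omega/2)}{\omega/2}.
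$$

This is the analytic square root of the Jacobian of $\exp$. It is even and satisfies $|j|\le1$. Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau I)$ on $\mathfrak g$, and let $\pi_\tau\propto\max\{j,0\}\varphi_\tau$. To sample $\pi_\tau$, draw $\xi\sim\varphi_\tau$ and keep it with probability $\max\{j(\xi),0\}$.

Given $h$ and $L\ge1$, set

$$
b:=m^2+L+\log(1+hA^2),\qquad n:=1+\lfloor hA^2b\rfloor,\qquad\tau:=h/n .
$$

Draw $\xi_1,\dots,\xi_n$ independently from $\pi_\tau$. For $r\in[0,1]$, start from $\gamma_r^{(0)}=x$ and $v_r^{(0)}=0$, and iterate

$$
\begin{cases}
\gamma_r^{(l)}=\exp(r\xi_l)\,\gamma_r^{(l-1)},\\[2pt]
v_r^{(l)}=\xi_l+\mathrm{Ad}_{\exp(r\xi_l)}\,v_r^{(l-1)}.
\end{cases} \tag{5}
$$

The **Lie flight** is $\gamma_r:=\gamma_r^{(n)}$. By the product rule, $v_r^{(n)}$ is the trivialized momentum of $g_r:=\exp(r\xi_n)\cdots\exp(r\xi_1)$. Hence $\dot\gamma_r=v_r^{(n)}\cdot\gamma_r$.

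**Lemma 10 (Lie flights).** For every $h>0$, Eq. (5) defines a flight with duration $h$ and error $e^{-L}$. Each $\xi_l$ takes at most two Gaussian proposals in expectation.

By a *group operation* we mean drawing a Gaussian vector in $\mathfrak g$, or evaluating $\exp$, $\mathrm{Ad}$, $j$, or the action of a group or Lie algebra element on a point.

**Theorem 11 (Convergence on normal homogeneous spaces).** Let $M$ be a normal homogeneous space, let $\mu$ be arbitrary, and suppose Assumption 3 holds. Alg. 1 with Lie flights and $K=0$ satisfies Eq. (2) and Cor. 8. In expectation, it makes

$$
O\big(L(d+L)\log(eT/\delta)\big)
$$

score queries. Besides the initial uniform point, it uses an expected number

$$
O\Big(L(d+L)\log(eT/\delta)+A^2T\big(m^2+L+\log(1+A^2T)\big)\Big)
$$

of group operations. The implied constants are universal.

**Remark 12.** The query bound involves $d=\dim M$, even when $\mathsf G$ is much larger, as it is for spheres. Curvature affects only the number $n$ of factors. Additional factors cost no score queries, and they do not enlarge the momentum because $\mathrm{Ad}$ is isometric. For quotients of $\mathsf{SO}(q)$ with the Frobenius metric, $A\le2$ and $D\le\pi\sqrt q$. The total number of operations in Cor. 8 is then polynomial in $q$, $\log(1/\varepsilon)$ and $\log(D^2/\delta)$.

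## 5 Convergence on general manifolds

Without a group action there is no fixed space in which the momentum is independent of the position. Its consequence (F2) can still be arranged. Draw $\gamma_1\sim k_h(x,\cdot)$ and solve, backwards in $r\in(0,1]$,

$$
\dot\gamma_r=-rh\,\nabla_z\log k_{r^2h}(x,z)\big|_{z=\gamma_r}. \tag{6}
$$

This is the probability flow equation [17] for a point mass at $x$. In Euclidean space its solution is the segment from $x$ to $\gamma_1$, as in Eq. (5). The gradient in Eq. (6) is the usual regression target of denoising score matching and does not depend on $\mu$.

**Lemma 13 (Heat flights).** Under Assumption 2, if $Kh\le1$, then almost surely $\gamma_r\to x$ as $r\to0$. The resulting curve is a flight with duration $h$ and error $0$.

**Theorem 14 (Convergence on closed manifolds).** Suppose Assumptions 2 and 3 hold, and let $\mu$ be arbitrary. Alg. 1 with the flights of Eq. (6) satisfies Eq. (2). Its expected number of score queries is

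$$
O\Big(L(d+L)\big(\log(eT/\delta)+KT\big)\Big),
$$

with a universal implied constant. If $K=0$, Cor. 8 also applies.

The bound does not depend on the injectivity radius, on an upper curvature bound, or on derivatives of the curvature.

## 6 Sharpness via a mixture problem

We now allow any randomized algorithm that knows $M$ and makes adaptive queries at any points $(t,x)\in(0,\infty)\times M$.

**Theorem 15 (Lower bound).** There is a universal $c>0$ with the following property. Let $M$ be a normal homogeneous space with Riemannian volume $v^d$, let $\delta\le cv^2$, and let $\alpha\in(0,1]$. Suppose that, for every $\mu$ and every $\hat s$ with $\int_0^\infty\mathcal E(t)\,dt\le\alpha^2$, an algorithm makes at most $Q$ queries in expectation and its output is within $1/8$ of $p_\delta$ in total variation. Then

$$
Q\ge c\,\alpha^2d\log(v^2/\delta).
$$

The hard distribution is half uniform and half supported on random atoms. The unknown number of atoms determines the noise level at which they become visible, and an algorithm must search for that level.

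**Remark 16.** Take $\alpha=1/100$ and $\varepsilon=1/40$. Cor. 8 then reaches the accuracy required in Thm. 15. If also $\delta\le v^4/(edD^2)$, the upper and lower bounds differ by a factor $O(L(1+L/d))$, where $L$ is logarithmic in the lower bound itself. We do not claim optimality when the score error tends to zero.

## References

[1] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[2] J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

[3] A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Annals of Applied Probability*, 2005.

[4] G. Biroli, T. Bonnaire, V. De Bortoli, and M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.

[5] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

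[6] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

[7] V. De Bortoli, E. Mathieu, M. Hutchinson, J. Thornton, Y. W. Teh, and A. Doucet. Riemannian score-based generative modelling. *NeurIPS*, 2022.

[8] A. H. Dooley and N. J. Wildberger. Harmonic analysis and the global exponential map for compact Lie groups. *Functional Analysis and Its Applications*, 1993.

[9] H. D. Fegan. The fundamental solution of the heat equation on a compact Lie group. *Journal of Differential Geometry*, 1983.

[10] K. Gatmiry, S. Chen, and A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.

[11] Y. Guan, K. Balasubramanian, and S. Ma. Riemannian proximal sampler for high-accuracy sampling on manifolds. Preprint, 2025.

[12] C.-W. Huang, M. Aghajohari, A. J. Bose, P. Panangaden, and A. Courville. Riemannian diffusion models. *NeurIPS*, 2022.

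[13] B. Jing, G. Corso, J. Chang, R. Barzilay, and T. Jaakkola. Torsional diffusion for molecular conformer generation. *NeurIPS*, 2022.

[14] L. Kong and M. Tao. Convergence of kinetic Langevin Monte Carlo on Lie groups. *COLT*, 2024.

[15] L. Kong and M. Tao. Quantitative convergences of Lie group momentum optimizers. arXiv:2405.20390, 2024.

[16] P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Mathematica*, 1986.

[17] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

[18] M. Tao and T. Ohsawa. Variational optimization on Lie groups, with examples of leading (generalized) eigenvalue problems. *AISTATS*, 2020.

[19] X. Xu, Z. Zhang, Y. Nakahira, G. Qu, and Y. Chi. Polynomial convergence of Riemannian diffusion models. arXiv:2601.02499, 2026.

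[20] Z. Xun and E. Price. Query lower bounds for diffusion sampling. Preprint, 2026.

[21] J. Yim, B. L. Trippe, V. De Bortoli, E. Mathieu, A. Doucet, R. Barzilay, and T. Jaakkola. SE(3) diffusion model with application to protein backbone generation. *ICML*, 2023.

[22] Y. Zhu, T. Chen, L. Kong, E. A. Theodorou, and M. Tao. Trivialized momentum facilitates diffusion generative modeling on Lie groups. *ICLR*, 2025.

## A Properties of the heat flow

We use three classical consequences of Assumption 2, stated for the generator $\Delta/2$.

**Reverse local log-Sobolev inequality** [1, Thm. 5.5.2]. For smooth $f>0$,

$$
P_u(f\log f)-P_uf\log P_uf\ge\frac{1-e^{-Ku}}{2K}\,\frac{|\nabla P_uf|^2}{P_uf},
$$

where the coefficient is $u/2$ if $K=0$. For $Ku\le1$ the coefficient is at least $u/4$. In that case,

$$
\frac u4|\nabla\log P_uf(x)|^2\le\int q(y)\log\frac{f(y)}{P_uf(x)}\,dy,\qquad q(y):=\frac{f(y)k_u(x,y)}{P_uf(x)}. \tag{7}
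$$

**Li–Yau Harnack inequality** [16, Sec. 2, with parameter $\alpha=2$]. For $0<u<t$ and all $x,y$,

$$
p_{t-u}(y)\le p_t(x)\Big(\frac t{t-u}\Big)^d\exp\Big(\frac{\mathrm{dist}(x,y)^2}u+dKu\Big). \tag{8}
$$

**Laplacian comparison.** For $\varrho:=\mathrm{dist}(y,\cdot)$, in the sense of distributions,

$$
\tfrac12\Delta\varrho^2\le d+\sqrt{dK}\,\varrho\le\tfrac32d+\tfrac K2\varrho^2. \tag{9}
$$

When $K=0$, integrating the first inequality against the heat kernel gives

$$
\int\mathrm{dist}(y,x)^2\,k_t(y,x)\,dx\le d\cdot t. \tag{10}
$$

*Proof of Lemma 5.* Put $u:=\frac t{2(1+Kt)}$. Then $u\le t/2$, $Ku\le1/2$ and $\theta_t=u/64$.

We first bound the Brownian displacement. For $\tau\in(0,u]$, define

$$
a(\tau):=\frac1{8(u+\tau)},\qquad\Phi(\tau):=\int k_\tau(y,x)\,e^{a(\tau)\varrho(x)^2}dx .
$$

We have $a'=-8a^2$ and $|\nabla\varrho^2|^2=4\varrho^2$ almost everywhere. Eq. (9) therefore gives

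$$
\Phi'\le\int k_\tau\,e^{a\varrho^2}\Big(\tfrac32da+\big(-8a^2+\tfrac K2a+2a^2\big)\varrho^2\Big)dx\le\tfrac32da\,\Phi .
$$

The last step uses $K\le\frac1{2u}\le12a$. Since $\Phi(0+)=1$, we get $\Phi(u)\le\exp(\frac{3\log2}{16}d)\le e^{d/4}$. This holds for every $y$, so

$$
\mathbb E\exp\Big(\frac{\mathrm{dist}(X_{t-u},X_t)^2}{16u}\Big)\le e^{d/4}. \tag{11}
$$

Now apply Eq. (7) with $f=p_{t-u}$. The density $q$ is the conditional law of $X_{t-u}$ given $X_t=x$. By Eq. (8) and $\log2+\frac12\le2$,

$$
\frac u4|s_t(X_t)|^2\le2d+\mathbb E\Big[\frac{\mathrm{dist}(X_{t-u},X_t)^2}u\,\Big|\,X_t\Big].
$$

Divide by $16$ and exponentiate. Conditional Jensen and Eq. (11) give $\mathbb E\,e^{\theta_t|s_t(X_t)|^2}\le e^{d/8+d/4}\le e^d$. ∎

## B More details about the flight sampler

*Proof of Lemma 6.* Write $p=p_t$ and $s=s_t$, and define

$$
w_r:=\langle s(\gamma_r),\dot\gamma_r\rangle,\qquad R(\gamma):=\int_0^1p(\gamma_r)\,(|w_r|-1)_+\,dr .
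$$

**The clipped mass is small.** Let $\lambda=2L$. The inequality $y_+\le e^{\lambda y}/(e\lambda)$ implies

$$
(|w|-1)_+\le\frac{e^{-\lambda}}{e\lambda}\big(e^{\lambda w}+e^{-\lambda w}\big).
$$

Apply (F2) with $a=\pm\lambda s(z)$. Since $\lambda^2h\le\theta_t\frac L{d+L}$, Jensen's inequality and Lemma 5 give

$$
\mathbb V[R]\le e^{-2L}\int e^{\lambda^2h|s|^2}p\,dx\le e^{-2L}e^{dL/(d+L)}\le\eta. \tag{12}
$$

**Comparison of densities along a curve.** The function $r\mapsto p(\gamma_r)$ is absolutely continuous, with derivative

$$
p(\gamma_r)\,\mathrm{clip}(w_r)+p(\gamma_r)\big(w_r-\mathrm{clip}(w_r)\big).
$$

The absolute value of the second term integrates to $R$. By variation of constants, for $r,r'\in[0,1]$ in either order,

$$
\Big|p(\gamma_{r'})-p(\gamma_r)\exp\int_r^{r'}\mathrm{clip}(w_u)\,du\Big|\le eR .
$$

In particular,

$$
|p(\gamma_1)-p(\gamma_0)e^{\bar F}|\le eR,\qquad p(\gamma_{r'})\le e\big(p(\gamma_r)+R\big). \tag{13}
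$$

**The step with the exact score.** Let $\tilde p(x):=\nu_x[p(\gamma_1)]$. By exchangeability, $\mathbb V[p(\gamma_0)f(\gamma_1)]=\int\tilde pf\,dx$ for every bounded $f$. Thus $\tilde p$ is the density of the endpoint when the starting point has law $p$. Property (F1) gives

$$
\mathrm{TV}(\tilde p,p_{t+h})\le\eta. \tag{14}
$$

Define $Q^*_x:=p(\gamma_1)\nu_x/\tilde p(x)$. Since $\gamma_1$ is uniform under $\mathbb V$, we have $\tilde pQ^*=p$.

Two positive measures $\sigma,\sigma'$ with masses $|\sigma|,|\sigma'|$ satisfy

$$
|\sigma|\,\mathrm{TV}\Big(\frac\sigma{|\sigma|},\frac{\sigma'}{|\sigma'|}\Big)\le\tfrac12\Big(\|\sigma-\sigma'\|_1+\big||\sigma|-|\sigma'|\big|\Big)\le\|\sigma-\sigma'\|_1 .
$$

Take $\sigma=p(\gamma_1)\nu_x$ and $\sigma'=p(x)e^{\bar F}\nu_x$. By Eq. (12) and (13),

$$
\int\tilde p(x)\,\mathrm{TV}(Q^*_x,\bar Q_x)\,dx\le e\eta .
$$

Together with Eq. (14), this yields $\mathrm{TV}(p_{t+h}\bar Q,p)\le(1+e)\eta\le4\eta$.

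**The effect of score error.** Let $\Gamma:=\hat F-\bar F$, so $|\Gamma|\le2$. For $\beta\in[0,1]$, put $\psi(\beta):=\log\nu_x[e^{\bar F+\beta\Gamma}]$. The exponent lies in $[-1,1]$, so the corresponding tilted probability measure has density at most $e^2$ with respect to $\nu_x$. Since $\psi''(\beta)$ is the variance of $\Gamma$ under that measure,

$$
\mathrm{KL}(\bar Q_x\|\hat Q_x)=\psi(1)-\psi(0)-\psi'(0)\le\frac{e^2}2\,\nu_x[\Gamma^2]\le2e^2<15. \tag{15}
$$

Clipping is 1-Lipschitz. Jensen's inequality and Eq. (3) therefore give

$$
\mathbb V\Big[\Gamma^2\min_rp(\gamma_r)\Big]\le\int_0^1\mathbb V\Big[p(\gamma_r)\big\langle(\hat s_t-s)(\gamma_r),\dot\gamma_r\big\rangle^2\Big]dr\le2h\,\mathcal E(t).
$$

By Eq. (13), $\tilde p(x)\le e(p(x)+\nu_x[R])$ and $p(\gamma_0)\le e(\min_rp(\gamma_r)+R)$. Using $\Gamma^2\le4$ and Eq. (12), we obtain

$$
\int\tilde p(x)\,\nu_x[\Gamma^2]\,dx\le e\,\mathbb V[p(\gamma_0)\Gamma^2]+4e\eta\le2e^2h\,\mathcal E(t)+4(e^2+e)\eta .
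$$

Replacing $\tilde p$ by $p_{t+h}$ adds at most $4\eta$, by Eq. (14). The claim follows from Eq. (15) and $2e^2(e^2+e+1)<165$. ∎

*Proof of Thm. 7.*

**The grid.** An increment of $\log t$ is at most the corresponding increment of $\ell$. Hence $t_{i+1}\le e^\rho t_i$ and $\delta/2\le t_0\le\delta\le t_1$. Also,

$$
N\le\frac{\ell(T)-\ell(\delta)}\rho+2\le\frac\Lambda\rho .
$$

The derivative $\ell'(t)=1/t+K=1/(128\theta_t)$ is decreasing, and $\ell'(t_{i+1})\ge e^{-\rho}\ell'(t_i)$. Therefore

$$
h_i\le\frac\rho{\ell'(t_{i+1})}\le\frac{e^\rho\rho}{\ell'(t_i)}\le\frac{\theta_{t_i}}{4L(d+L)}. \tag{16}
$$

So Lemma 6 applies at every step, and $Kh_i\le1$. The final duration satisfies $\delta-t_0\le h_0$.

Let $S:=\sum_{i<N}h_i\mathcal E(t_i)$. The variables $\ell(t_i)$ are uniform on consecutive intervals of length $\rho$, and $i<N$ exactly when $t_i<T$. By Eq. (16) and the change of variable $y=\ell(t)$,

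$$
\mathbb E_US\le e^\rho\int_{\ell(\delta)-\rho}^{\ell(T)}\frac{\mathcal E}{\ell'}\big(\ell^{-1}(y)\big)\,dy\le e^\rho\varepsilon_{\rm sc}^2. \tag{17}
$$

**The error.** Fix $U$ and let $\eta=e^{-L}$. Consider a reference chain that starts from $p_{t_N}$ and uses the kernels $\bar Q$. By Lemma 6 and contraction of total variation, its law at index $i$ is within $4N\eta$ of $p_{t_i}$.

Compare it with the chain that has the same initial law and uses $\hat Q$. Each conditional relative entropy lies in $[0,15]$. Averaging it under the reference chain instead of $p_{t_{i+1}}$ thus adds at most $60N\eta$. By the chain rule, the relative entropy of the reference path law with respect to the second path law is at most

$$
\sum_{i<N}\big(e^4h_i\mathcal E(t_i)+165\eta+60N\eta\big)\le e^4S+225N^2\eta .
$$

By Pinsker's inequality, their total variation distance is at most $e^2\sqrt{S/2}+11N\sqrt\eta$.

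Starting from $dx$ adds at most $\mathrm{TV}(p_{t_N},dx)\le\mathrm{TV}(p_T,dx)$. The final flight maps $p_{t_0}$ to within $\eta$ of $p_\delta$. The total error given $U$ is therefore at most

$$
\mathrm{TV}(p_T,dx)+e^2\sqrt{S/2}+11N\sqrt\eta+(4N+1)\eta .
$$

Average over $U$, using convexity of total variation, Jensen's inequality and Eq. (17). Since $e^{2+\rho/2}/\sqrt2<6$,

$$
\mathrm{TV}(\mathrm{Law}(Y),p_\delta)\le\mathrm{TV}(p_T,dx)+6\varepsilon_{\rm sc}+16\,\frac\Lambda\rho\,e^{-L/2}.
$$

The last term is at most $2^{15}d\Lambda L^2e^{-L/2}$. With $y:=L/50=\log(ed\Lambda/\varepsilon)\ge1$, this equals $\varepsilon\cdot2^{15}\cdot2500\,y^2e^{-24y-1}$, which is less than $\varepsilon$.

**The cost.** By Eq. (4), each step takes at most $e^2$ independent trials in expectation. Each trial makes two queries in expectation. Wald's identity gives at most $2e^2N\le15\Lambda/\rho$ queries. ∎

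*Proof of Cor. 8.* Apply Eq. (8) to a point mass at $z$, with $t=(d+1)D^2$ and $u=D^2$. This gives $k_{dD^2}(z,y)\le e^2k_t(z,x)$. Integrating in $y$ yields $k_t(z,x)\ge e^{-2}$. Doeblin's argument then gives

$$
\mathrm{TV}(p_T,dx)\le(1-e^{-2})^{8\lceil\log(1/\varepsilon)\rceil}\le\varepsilon,
$$

which proves the first claim. For the second, use $W_1\le D\cdot\mathrm{TV}$ and the bound $W_1(\mu,p_\delta)\le\sqrt{d\delta}$ from Eq. (10). For the stated $\delta$, both $\Lambda$ and $L$ are $O(\log(ed/\varepsilon))$. ∎

## C More details about Lie flights

The following identity is classical (see [8, 9]). We recall its derivation to fix the normalization.

**Lemma 17 (Wrapping).** Let $Z:=\int j\varphi_\tau\,d\xi$. Then $Z\ge\exp(-\tau m^2A^2/48)$. The image of the signed measure $j\varphi_\tau/Z$ under $\exp$ is the law at time $\tau$ of Brownian motion on $\mathsf G$ started at the identity.

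*Proof.* Let $\chi_\lambda$ be the irreducible character with highest weight $\lambda$ and dimension $d_\lambda$. Let $\varpi$ be half the sum of the positive roots. Kirillov's character formula states that

$$
j(\xi)\chi_\lambda(\exp\xi)=d_\lambda\int e^{i\langle\zeta,\xi\rangle}\sigma_\lambda(d\zeta)\qquad(\xi\in\mathfrak g),
$$

where $\sigma_\lambda$ is the invariant probability measure on the orbit of $\lambda+\varpi$. Integrating against $\varphi_\tau$ gives $d_\lambda e^{-\tau|\lambda+\varpi|^2/2}$. In particular, $Z=e^{-\tau|\varpi|^2/2}$.

On the other hand, $\Delta\chi_\lambda=-(|\lambda+\varpi|^2-|\varpi|^2)\chi_\lambda$. So the two measures in the statement give the same integral to every character. Both are invariant under conjugation, and hence they coincide by the Peter–Weyl theorem.

Finally, $j(\xi)=1-\|\mathrm{ad}_\xi\|_F^2/48+O(|\xi|^4)$. For an orthonormal basis $(e_l)$ of $\mathfrak g$, the case $\lambda=0$ gives

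$$
|\varpi|^2=-\Delta_{\mathfrak g}j(0)=\frac1{24}\sum_{l=1}^m\|\mathrm{ad}_{e_l}\|_F^2\le\frac{m^2A^2}{24}. \qquad∎
$$

*Proof of Lemma 10.* The parameters satisfy $\tau A^2\le1/b\le1/m^2$, so $Z\ge1/2$. Put $Z_\pm:=\int\max\{\pm j,0\}\varphi_\tau\,d\xi$. A Gaussian proposal is kept with probability $Z_+=Z+Z_-\ge1/2$. It also follows that $\pi_\tau\le2\varphi_\tau$.

**Property (F1).** If $A=0$, then $j\equiv1$ and $Z_-=0$. Otherwise $j(\xi)\ge0$ for $|\xi|\le2\pi/A$. Markov's inequality for $e^{\chi_m^2/4}$, where $\chi_m^2$ is a chi-squared variable, gives

$$
Z_-\le\Pr(\chi^2_m>4\pi^2b)\le2^{m/2}e^{-\pi^2b}.
$$

The $L^1$ distance between $\pi_\tau$ and $j\varphi_\tau/Z$ is $2Z_-/Z$. By Lemma 17, the law of $\exp\xi_l$ is within $Z_-/Z\le e^{-8b}$ of the Brownian law at time $\tau$.

Since $n\le(1+hA^2)b\le e^{2b}$, the law of $g_1$ is within $ne^{-8b}\le e^{-L}$ of the Brownian law at time $h$. Acting on $x$ proves the total variation bound.

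The $\xi_l$ are independent, identically distributed and symmetric, so $g_1^{-1}$ has the same law as $g_1$. For uniform $x$, the point $y=g_1x$ is uniform and independent of $g_1$. Thus $(x,g_1x)=(g_1^{-1}y,y)$ has the same law as $(g_1y,y)$. This is exchangeability.

**Property (F2).** By symmetry and $\pi_\tau\le2\varphi_\tau$, for every $a\in\mathfrak g$,

$$
\mathbb Ee^{\langle a,\xi_l\rangle}=1+\mathbb E\big[\cosh\langle a,\xi_l\rangle-1\big]\le2e^{\tau|a|^2/2}-1\le e^{\tau|a|^2}.
$$

We show by induction that $\mathbb Ee^{\langle a,v_r^{(l)}\rangle}\le e^{l\tau|a|^2}$ for all $a$. The case $l=0$ is trivial. The vector $v_r^{(l-1)}$ is independent of $\xi_l$, and $\mathrm{Ad}$ is isometric. Eq. (5) therefore gives

$$
\mathbb E\big[e^{\langle a,v_r^{(l)}\rangle}\,\big|\,\xi_l\big]
=e^{\langle a,\xi_l\rangle}\,\mathbb E\big[e^{\langle\mathrm{Ad}_{\exp(-r\xi_l)}a,\,v_r^{(l-1)}\rangle}\,\big|\,\xi_l\big]
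\le e^{\langle a,\xi_l\rangle}e^{(l-1)\tau|a|^2}.
$$

Averaging over $\xi_l$ completes the induction.

Under $\mathbb V$, the point $\gamma_r=g_rx$ is uniform for every value of $(\xi_1,\dots,\xi_n)$. It is therefore independent of $v_r^{(n)}$. Given $\gamma_r=z$, the velocity is the image of $v_r^{(n)}$ under the fixed linear contraction $\xi\mapsto\xi\cdot z$. Since $n\tau=h$, (F2) follows. ∎

*Proof of Thm. 11.* The accuracy and the query bound follow from Thm. 7 and Lemma 10. A trial with $n$ factors evaluates Eq. (5) at $J+1$ values of $r$, so it uses $O(n)$ group operations in expectation. Each step takes $O(1)$ trials in expectation. By Eq. (16), $h_i\le T$, and $\sum_ih_i\le t_N\le2T$. Summing $n\le1+h_iA^2b$ over the steps and the final flight gives the stated count. ∎

## D More details about heat flights

*Proof of Lemma 13.*

**The curve.** Fix $x$ and let $q_r:=k_{r^2h}(x,\cdot)$. The vector field $B_r:=-rh\nabla\log q_r$ is smooth on $(0,1]\times M$. Its flow exists on $(0,1]$ because $M$ is compact. Moreover,

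$$
\partial_rq_r=rh\,\Delta q_r=-\mathrm{div}(q_rB_r).
$$

So the flow transports these densities to one another, and $\gamma_r\sim q_r$ for every $r\in(0,1]$.

Lemma 5 for a point mass at $x$, together with Jensen's inequality, gives

$$
\nu_x[|\dot\gamma_r|^2]\le\frac{r^2h^2d}{\theta_{r^2h}}\le256\,dh .
$$

The curve thus has finite length almost surely and extends to an absolutely continuous curve on $[0,1]$. Since $q_r$ converges weakly to the point mass at $x$, we have $\gamma_0=x$ almost surely. Symmetry of $k_h$ gives (F1) with error zero.

**The velocity.** Fix $r\in(0,1]$ and put $u=r^2h$. Under $\mathbb V$, the pair $(\gamma_0,\gamma_r)$ has density $k_u(x,z)$. Hence $\gamma_r$ is uniform. Given $\gamma_r=z$, the starting point $x$ has density $k_u(z,\cdot)$, and

$$
\dot\gamma_r=-rh\,V(x),\qquad V(x):=\nabla_z\log k_u(z,x)\in T_zM .
$$

Fix $z$ and $a\in T_zM$, and regard $f(x):=e^{\langle a,V(x)\rangle}$ as a fixed smooth positive function. Let $q:=fk_u(z,\cdot)/P_uf(z)$. Differentiating the kernel gives

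$$
\bar V:=\int Vq\,dx=\nabla\log P_uf(z).
$$

Since $Ku\le1$, Eq. (7) applies and reads $\frac u4|\bar V|^2\le\langle a,\bar V\rangle-\log P_uf(z)$. Therefore

$$
\log\int e^{\langle a,V(x)\rangle}k_u(z,x)\,dx\le|a||\bar V|-\frac u4|\bar V|^2\le\frac{|a|^2}u .
$$

Replacing $a$ by $-rha$ turns the right side into $h|a|^2$. This is (F2). ∎

*Proof of Thm. 14.* Combine Thm. 7 and Lemma 13. ∎

## E More details about the lower bound

*Proof of Thm. 15.*

**The instance.** The Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$. By Bishop's volume comparison, every ball of radius $4\sqrt{d\delta}$ in $M$ has normalized volume at most

$$
\beta:=\big(32\pi e\,\delta/v^2\big)^{d/2}.
$$

Let $I:=\lfloor\log_2(1/\beta)\rfloor-4$. If $\delta\le10^{-12}v^2$, then $I\ge\frac d4\log_2(v^2/\delta)\ge1$.

Choose $i$ uniformly from $\{1,\dots,I\}$ and put $n=2^i$. Draw independent uniform points $z_1,\dots,z_n$, and set

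$$
\mu:=\frac12\,dx+\frac1{2n}\sum_{l=1}^n\delta_{z_l},\qquad\text{so that}\qquad p_t=\frac12+\frac1{2n}\sum_{l=1}^nk_t(z_l,\cdot).
$$

Let $w:=\alpha^2/16$. Call $(t,x)$ *revealing* if $k_t(z_l,x)\ge wn$ for some $l$. Define $\hat s_t(x):=s_t(x)$ at revealing pairs, and $\hat s_t(x):=0$ elsewhere.

**The score error.** Condition on $n$, and put

$$
V_l(t,x):=\nabla_xk_t(z_l,x)\,\mathbf 1\{k_t(z_l,x)<wn\}.
$$

By homogeneity, $\int\min\{k_t(z,x),wn\}\,dz$ does not depend on $x$. Its weak gradient is $\mathbb EV_l(t,x)$, which therefore vanishes for almost every $x$.

At a pair that is not revealing, $\nabla p_t=\frac1{2n}\sum_lV_l$. Using $p_t\ge1/2$, independence and homogeneity, we get for any fixed $z$

$$
\mathbb E\,\mathcal E(t)\le\frac1{2n^2}\int\mathbb E\Big|\sum_lV_l\Big|^2dx=\frac1{2n}\int|\nabla_xk_t(z,x)|^2\,\mathbf 1\{k_t(z,x)<wn\}\,dx .
$$

Let $\phi(y):=\int_0^y\min\{y',wn\}\,dy'$ and $H(t):=\int\phi(k_t(z,x))\,dx$. Then $0\le H\le wn$. The heat equation and integration by parts give

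$$
H'(t)=-\frac12\int|\nabla_xk_t(z,x)|^2\,\mathbf 1\{k_t(z,x)<wn\}\,dx .
$$

Thus $\mathbb E\,\mathcal E(t)\le-H'(t)/n$, and so $\mathbb E\int_0^\infty\mathcal E(t)\,dt\le w$. By Markov's inequality, the instance meets the accuracy hypothesis with probability at least $15/16$.

**What a correct algorithm must do.** Let $B$ be the union of the balls of radius $4\sqrt{d\delta}$ around the atoms. Eq. (10) and Markov's inequality give $p_\delta(B)\ge15/32$.

Let $\mathcal A$ be the event that the algorithm makes at most $16Q$ queries and outputs a point of $B$. On an instance that meets the accuracy hypothesis, $\mathcal A$ has probability at least $\frac{15}{32}-\frac18-\frac1{16}=\frac9{32}$. Hence

$$
\Pr(\mathcal A)\ge\frac{15}{16}\cdot\frac9{32}>\frac14. \tag{18}
$$

**What few queries can find.** A fixed pair $(t,x)$ is revealing with probability at most

$$
\frac1I\int\sum_{i=1}^I2^i\,\mathbf 1\{2^i\le k_t(z,x)/w\}\,dz\le\frac1I\int\frac{2k_t(z,x)}w\,dz=\frac2{wI}.
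$$

A fixed point lies in $B$ with probability at most $2^I\beta\le1/16$.

Run a copy of the algorithm with the same internal randomness, answer every query by zero, and abort it if it attempts more than $16Q$ queries. Its queries and output are independent of the instance. If $\mathcal A$ occurs and none of the copy's queries is revealing, the two runs coincide. Therefore

$$
\Pr(\mathcal A)\le\frac1{16}+\frac{32Q}{wI}.
$$

Together with Eq. (18), this gives

$$
Q\ge\frac{3wI}{512}\ge\frac{3\alpha^2}{32768}\,d\log_2\frac{v^2}\delta .
$$

The theorem follows with $c=10^{-12}$. ∎
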